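# On the Price of Imposing a Partial Order on Estimators of Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent samples of sizes $n_v$ are drawn from $k$ symmetric distributions whose peakedness follows a known partial order. We ask whether estimators that respect the order can keep, for every population, the accuracy $n_v^{-1/2}$ of its own sample. For every finite partial order, we determine up to absolute constant factors the unavoidable inflation of the mean squared uniform error, in the worst case over sample sizes. It is $1+\log d+\log(1+\log w)$, where $w$ is the size of the largest antichain above or below one element and $d$ measures how densely two antichains can be linked. A polynomial-time estimator attains this order. For equal sample sizes and graded orders, the inflation is determined by the cover graph, up to constant factors and an additive term of order $\log\log k$ that cannot be removed in general. The results also hold for unknown centres of symmetry, for stochastically ordered distributions, and for ordered normal means.

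*AMS subject classifications:* Primary 62G30, 62C20; secondary 06A07.

*Keywords and phrases:* Peakedness, partial orders, order restricted inference, minimax risk, unequal sample sizes.

**Contents**

1. Introduction
2. The Estimators and Their Finite Sample Risk
3. Lower Bounds and the Minimax Risk
4. Examples
5. Conclusions

## 1. Introduction

Birnbaum (1948) proposed comparing distributions by the mass they give to intervals about a centre. If $F$ and $G$ are symmetric about zero, then $F$ is *more peaked* than $G$ when $F(x)\ge G(x)$ for all $x\ge0$. The symmetrized empirical distribution functions of Schuster (1975) may violate this inequality even when the populations satisfy it, so they must be adjusted.

An adjustment can pass the error of one sample to the estimate of another population. Rojo and Batún-Cutz (2009) pointed out that some earlier estimators of $F$ are inconsistent unless the sample from $G$ also grows. Building on Rojo (2004), they constructed ordered estimators of two symmetric distributions, each consistent as soon as its own sample grows. One of them coincides with the estimator of El Barmi and Mukerjee (2009).

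Their motivating example leads to more complicated orders. Sib pairs are grouped by the number of alleles, 0, 1 or 2, shared identical by descent at a locus, and phenotypic differences are expected to become more peaked as this number increases. With $r$ loci there are $3^r$ groups. They are only partially ordered, and their sizes are very unequal. Can the order still be imposed without spoiling the estimate for any group?

This question is old in order restricted inference. For totally ordered normal means, Lee (1981) and Kelly (1989) showed that isotonic regression improves every coordinate. Lee (1988) showed that this fails when one control is compared with many treatments; see also Chaudhuri and Perlman (2005). Hwang and Peddada (1994) proposed estimators for general orders, with guarantees at elements comparable to all the others.

For distribution functions, El Barmi and Mukerjee (2005) and Mösching and Dümbgen (2020) treated total orders, and Henzi, Ziegel and Gneiting (2021) treated partial orders. Risk bounds for isotonic regression in several variables appear in Han *et al* (2019), Deng and Zhang (2020), and Fokianos, Leucht and Neumann (2020). These works concern particular estimators, particular orders, or losses averaged over the populations. To our knowledge, the best guarantee that an ordered estimator can give to every population has not been determined.

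Let $P$ be a partially ordered set with $k$ elements and at least one comparable pair. For each $v\in P$ we observe a random sample of size $n_v\ge1$ from a distribution $F_v$ symmetric about zero. The samples are independent, and

$$
F_u(x)\le F_v(x)\qquad\text{whenever } u\le v \text{ and } x\ge0. \tag{1.1}
$$

No continuity is assumed. An estimator $(\widehat F_v)$ is *ordered* if it always consists of symmetric distribution functions satisfying (1.1). With $\|\cdot\|$ the supremum norm, put

$$
R(P,\mathbf n)=\inf_{\widehat F\text{ ordered}}\ \sup_{F}\ \max_{v\in P}\ n_v\,E\|\widehat F_v-F_v\|^2, \tag{1.2}
$$

where the supremum is over all symmetric families satisfying (1.1). Schuster's estimators, which are not ordered, have normalized risk at most 1. Thus (1.2) measures the price of respecting the order. Write $R^*(P)$ for its supremum over all sample sizes, and $R^=(P)$ for its supremum over equal sample sizes.

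An *antichain* is a set of pairwise incomparable elements. Two numbers attached to $P$ will be needed.

- $w$ is the largest size of an antichain lying strictly above, or strictly below, a single element.
- $d$ is the largest integer for which there are nonempty antichains $A$ and $B$ such that each element of $A$ is strictly below at least $d$ elements of $B$, and each element of $B$ is strictly above at least $d$ elements of $A$.

Clearly $1\le d\le w$. The main result, Theorem 3.1, is that for every such $P$,

$$
R^*(P)\asymp 1+\log d+\log(1+\log w). \tag{1.3}
$$

Here $\asymp$ means that the ratio lies between two positive absolute constants. Such constants are denoted by $c$ and $C$.

Theorem 3.2 treats equal sample sizes. The *cover graph* joins $u<v$ when no element lies strictly between them. Let $\Delta$ be its maximum degree, and let $\delta$ be its degeneracy, the largest minimum degree of a subgraph. The order is *graded* if it has an integer rank function that increases by one along every cover. For graded orders,

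$$
c(1+\log\delta)\le R^=(P)\le C\min\{1+\log\Delta,\ 1+\log\delta+\log(1+\log k)\}. \tag{1.4}
$$

For $r\ge2$ loci, the price is therefore of order $\log r$ with equal groups, and of order $r$ with the least favourable group sizes.

Section 2 constructs the estimators and bounds their risk. Section 3 proves the lower bounds and gives the extensions to other models. Section 4 evaluates the price for the common orders, and Section 5 states what remains open.

## 2. The Estimators and Their Finite Sample Risk

Two classical results are used. By Dilworth (1950), a finite partially ordered set whose largest antichain has $m$ elements is a union of $m$ chains. By Massart (1990), the uniform error of an empirical distribution function based on $n$ observations exceeds $t/\sqrt n$ with probability at most $2e^{-2t^2}$.

### 2.1. Preliminary Estimators

Let $\mathbb F_v$ be the empirical distribution function of sample $v$, and let

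$$
S_v(x)=\tfrac12\{\mathbb F_v(x)+1-\mathbb F_v((-x)^-)\},\qquad \varepsilon_v=\|S_v-F_v\|.
$$

Since $\varepsilon_v\le\|\mathbb F_v-F_v\|$, Massart's inequality gives

$$
E\exp(\varepsilon_v^2/\sigma_v^2)\le2,\qquad \sigma_v^2=2/n_v. \tag{2.1}
$$

The upper bounds use no properties of the errors other than (2.1) and independence.

**Lemma 1.** *Let $W\subset P$ have $l\ge1$ elements, all with $\sigma_e\le s$, and let $\bar\varepsilon_W$ be the average of $\varepsilon_e$ over $W$. For $K\ge0$,*

$$
E(\bar\varepsilon_W-Ks)_+^2\le s^2(2e^{-K^2})^l,\qquad E\max_{e\in W}\varepsilon_e^2\le s^2\log(2l).
$$

*Proof.* Since $l\bar\varepsilon_W^2\le\sum_W\varepsilon_e^2$, Markov's inequality gives $\Pr(\bar\varepsilon_W^2>s^2x)\le2^le^{-lx}$. Integrate over $x>K^2$ and use $(\bar\varepsilon_W-Ks)_+^2\le(\bar\varepsilon_W^2-K^2s^2)_+$. The second bound follows from $E\exp(\max_W\varepsilon_e^2/s^2)\le2l$ and Jensen's inequality. ∎

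### 2.2. From Allowances to Ordered Estimators

For $u\le v$, define the observed violation of the order by

$$
D(u,v)=D(v,u)=\sup_{x\ge0}\,(S_u(x)-S_v(x))_+ .
$$

Then

$$
D(u,v)\le\varepsilon_u+\varepsilon_v,\qquad D(u,v)\le D(u,e)+D(e,v)\quad\text{if } u\le e\le v. \tag{2.2}
$$

Nonnegative statistics $(r_v)$ will be called *allowances* if $r_u+r_v\ge D(u,v)$ for every comparable pair.

Let $\widetilde F$ be any ordered estimator, such as the pointwise isotonic regression of $(S_v)$. For $x\ge0$ define

$$
L_v=\max_{u\le v}(S_u-r_u),\qquad U_v=\min_{u\ge v}(S_u+r_u),\qquad
\widehat F_v=\min\{\max(\widetilde F_v,L_v),U_v\}, \tag{2.3}
$$

and extend $\widehat F_v$ to $x<0$ by symmetry.

**Lemma 2.** *If $(r_v)$ are allowances, then $\widehat F$ is ordered and $\|\widehat F_v-F_v\|\le\varepsilon_v+r_v$.*

*Proof.* The functions $\widetilde F_v,L_v,U_v$ are nondecreasing in $v$ and in $x$, and right-continuous in $x$. Also $L_v\le1$, $U_v\ge1/2$, and $\lim_{x\to\infty}U_v(x)\ge1$. Hence $\widehat F$ is ordered. The allowance condition gives $L_v\le U_v$, so
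$$S_v-r_v\le L_v\le\widehat F_v\le U_v\le S_v+r_v.\qquad∎$$

Note that (2.3) leaves $\widetilde F$ unchanged if $\|\widetilde F_v-S_v\|\le r_v$ for all $v$. It remains to divide each violation between its two populations so that no allowance is large.

### 2.3. Listing the Populations

The next lemma produces an elimination ordering of the kind studied by Ye and Borodin (2012).

**Lemma 3.** *The elements of $P$ can be listed so that, for each $a$, the later elements comparable with $a$ are covered by at most $q=8d(1+\log_2w)$ chains.*

*Proof.* It suffices to find, in each nonempty $Q\subset P$, one element whose comparable elements in $Q$ are covered by at most $q$ chains. That element is listed first, and the argument is repeated on the rest.

Let $A$ be a largest antichain of $Q$. For $v\in Q$, let $\omega(v)\le w$ be the number of elements of $A$ strictly below $v$. For $0\le i\le\log_2w$, put
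$$V_i=\{v\in Q:2^i\le\omega(v)<2^{i+1}\}.$$

Let $B$ be a largest antichain of $V_i$, and join $a\in A$ to $b\in B$ when $a<b$. By the definition of $d$, every nonempty subgraph of this graph has a vertex of degree at most $d$. Removing such vertices one at a time shows that there are at most $d(|A|+|B|)\le2d|A|$ edges. There are also at least $2^i|B|$ edges. By Dilworth's theorem, $V_i$ is a union of at most $2^{1-i}d|A|$ chains.

An element of $A$ that is below a member of one of these chains is below its top. So each chain is reached by fewer than $2^{i+1}$ elements of $A$. For each $i$ there are thus at most $4d|A|$ pairs consisting of an element of $A$ and a chain that it reaches.

Sum over $i$, and treat the elements below $A$ in the same way. The total number of pairs is at most $q|A|$, so some $a\in A$ reaches at most $q$ chains. ∎

### 2.4. Arbitrary Sample Sizes

Round $\sigma_v$ up to a number $s_v=2^{j(v)}$ with $j(v)$ an integer and $\sigma_v\le s_v<2\sigma_v$. Call $j(v)$ the *class* of $v$. Put

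$$
h=\lceil2\log_2(2w)\rceil,\qquad K^2=\log(8qh^2).
$$

Each pair of distinct comparable elements receives a leader, a witness set, and two charges. Only the charges depend on the data.

*Leader.* If the two values of $s^2$ differ by a factor greater than $h$, the element with the smaller value leads. Otherwise the element that comes later in the list of Lemma 3 leads. Write $b$ for the leader and $a$ for the follower.

*Witness.* For any $e\le e'$ in the same class, fix once and for all a longest chain $\Gamma(e,e')$ from $e$ to $e'$ within that class. Among all $e\le e'$ of class $j(b)$ in the closed order interval between $a$ and $b$, choose a pair maximizing $|\Gamma(e,e')|$. If this size is at least $h$, call $\{a,b\}$ *long* and put $W=\Gamma(e,e')$. Otherwise call it *short* and put $W=\{b\}$.

*Charges.* The leader and the follower are charged, respectively,

$$
\frac1{|W|}\sum_{e\in W}D(b,e)+Ks_b
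\qquad\text{and}\qquad
\Big(\frac1{|W|}\sum_{e\in W}D(a,e)-Ks_b\Big)_+ . \tag{2.4}
$$

Let $r_v$ be the largest charge to $v$, or zero if there is none. By (2.2), the two charges add up to at least $D(a,b)$, so the $r_v$ are allowances.

Routing comparable pairs through shared intermediate elements is the idea behind the 2-hop labels of Cohen *et al* (2003). Averages over order intervals also underlie the block estimators of Deng and Zhang (2020) and Fokianos *et al* (2020).

**Theorem 2.1.** *For all sample sizes and all symmetric families satisfying (1.1), the estimator defined by (2.3) and (2.4) satisfies*

$$
n_vE\|\widehat F_v-F_v\|^2\le C\{1+\log d+\log(1+\log w)\},\qquad v\in P.
$$

*Proof.* Fix $v$. We first count the witnesses of pairs containing $v$.

(a) *For each class $j$ and each $l\ge h$, the long pairs containing $v$ have at most $2w^2$ distinct witnesses of class $j$ and size $l$.*

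Suppose that $v$ is the lower member of a pair with witness $\Gamma(e,e')$. By the maximality of the witness, $e$ is minimal among the elements of class $j$ that are $\ge v$. This leaves at most $w$ choices for $e$. Given $e$, the elements $e'$ with $|\Gamma(e,e')|=l$ form an antichain above $e$, which leaves at most $w$ choices for $e'$. The case where $v$ is the upper member is symmetric.

(b) *In each class, at most $2wh$ elements lead $v$ in a short pair, and at most $2qh$ of them come later than $v$ in the list.*

If $v<b_1<\dots<b_h$ and these leaders all have the same class, then $\{v,b_h\}$ is long. The same holds below $v$. So a chain contains at most $2h$ leaders of the stated kind. The elements comparable with $v$ are covered by $w$ chains, by Dilworth's theorem, and the later ones by at most $q$ chains. This proves (b).

Now consider all long pairs containing $v$, together with the short pairs in which $v$ follows a later element. Let $Z$ be the maximum of $(\bar\varepsilon_W-Ks_b)_+$ over these pairs. Let $Y$ be the maximum of $\varepsilon_b$ over the earlier elements $b$ that lead $v$ in a short pair. Empty maxima are zero. When $v$ leads a short pair, its charge is $Ks_v$. Therefore (2.2) and (2.4) give

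$$
r_v\le\varepsilon_v+2Ks_v+Z+Y. \tag{2.5}
$$

Every witness entering $Z$ has a class $j$ with $4^j\le hs_v^2$, and the sum of $4^j$ over these classes is at most $\frac43hs_v^2$. Put $\gamma=2e^{-K^2}=1/(4qh^2)$. Since $\gamma\le1/2$ and $2^h\ge4w^2$, we have $\sum_{l\ge h}\gamma^l\le\gamma/w^2$. By Lemma 1, (a) and (b),

$$
EZ^2\le\tfrac43hs_v^2\Big(2qh\gamma+2w^2\sum_{l\ge h}\gamma^l\Big)
\le\tfrac43h(2qh+2)\gamma\,s_v^2\le\tfrac43s_v^2 .
$$

An earlier element $b$ can lead $v$ only if $s_b^2<s_v^2/h$. Apply Lemma 1 and (b) to each such class. Since $\log(4wh)\le2h$,

$$
EY^2\le\frac43\,\frac{s_v^2}{h}\,\log(4wh)\le\frac83s_v^2 .
$$

Lemma 2, (2.5) and Minkowski's inequality now yield
$$E\|\widehat F_v-F_v\|^2\le(2K+5)^2s_v^2 .$$
Finally, $s_v^2\le8/n_v$ and $qh^2\le Cd(1+\log w)^3$. ∎

The value of $d$ need not be computed. At each step of the listing, choose an element whose remaining comparable elements need the fewest chains, and take for $q$ the largest number encountered. Minimum chain covers are found by bipartite matching, and longest chains by dynamic programming. The construction thus takes polynomial time.

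### 2.5. Equal Sample Sizes

With equal sample sizes, every population between two others is informative about a violation between them. Part (iii) below uses this to choose witnesses from the data. Its weight updates adapt the method of specialists of Freund *et al* (1997).

**Theorem 2.2.** *For every $P$, graded or not:*

(i) $R^=(P)\le C(1+\log\Delta)$.

(ii) *If $P$ has no chain of three elements, then $R^=(P)\le C(1+\log\delta)$.*

(iii) $R^=(P)\le C\{1+\log\delta+\log(1+\log k)\}$.

*Proof.* Write $\sigma$ for the common value of $\sigma_v$. By Lemma 2, it suffices to construct allowances for which $Er_v^2/\sigma^2$ obeys the stated bounds. By repeatedly removing a vertex of least degree, orient the cover graph so that every vertex has at most $\delta$ outgoing edges.

(i) For each $u<v$, fix a chain $W$ of successive covers from $u$ to $v$. Charge each endpoint $a$ the average of $D(a,e)$ over $e\in W$, and let $r_a$ be its largest charge. At most $\Delta^l$ such chains with $l$ elements end at a given $v$. Take $K^2=\log(4\Delta)$. Then

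$$
r_v\le\varepsilon_v+K\sigma+\max_W(\bar\varepsilon_W-K\sigma)_+ .
$$

By Lemma 1, the last term has second moment at most $\sigma^2\sum_{l\ge1}2^{-l}=\sigma^2$.

(ii) Every comparable pair is now an edge. Let $r_v$ be the maximum of $D(v,e)$ over the out-neighbours $e$ of $v$, and apply (2.2) and Lemma 1.

(iii) The bound is trivial for $n<3$. Otherwise, take three disjoint parts of size $\lfloor n/3\rfloor$ from each sample. They give independent estimators $S_v,S'_v,S''_v$, whose errors $\varepsilon_v,\varepsilon'_v,\varepsilon''_v$ satisfy (2.1) with a common $\sigma^2\le C/n$. Define

$$
D'(v,e)=
\begin{cases}
\sup_{x\ge0}(S_v-S'_e)_+, & v<e,\\
\sup_{x\ge0}(S'_e-S_v)_+, & e<v,\\
\|S_v-S'_v\|, & e=v,
\end{cases}
$$

and define $D''$ in the same way from $S''$. Then $D'(v,e)\le\varepsilon_v+\varepsilon'_e$, and

$$
D(u,v)\le D'(u,e)+D'(v,e)\qquad\text{if } u\le e\le v. \tag{2.6}
$$

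The same statements hold for $D''$. Choose $K$ by $e^{K^2}=16\log(2k)$, and say that $u<v$ *clash* if $D(u,v)>4K\sigma$.

*Selecting witnesses.* Start with weights $p_v=1$ and empty sets $H_v$. Visit the elements $e\in P$ once each, in a fixed order, and do the following.

1. Go through the clashing pairs $u<v$ with $u\le e\le v$. Give each pair the largest stake $m_{uv}\ge0$ for which the total stake $m_a$ of either member $a$ in this round remains at most $p_a$.
2. Add $e$ to $H_a$ for every $a$ with $m_a=p_a$.
3. For each $a$ with $m_a>0$, subtract $m_a/2$ from $p_a$ if $D'(a,e)>2K\sigma$. Otherwise add $m_a/2$ to $p_a$.

After step 1, each pair considered has a member with $m_a=p_a$. Consequently,

$$
\text{if } u<v \text{ clash and } u\le e\le v,\text{ then } e\in H_u\cup H_v. \tag{2.7}
$$

By (2.6), at least one member of each such pair has $D'(a,e)>2K\sigma$. So the total weight never increases, and $0<p_v\le k$ throughout.

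*The sets $H_v$ are small.* Condition on all the $S_u$, and suppose that $\varepsilon_v\le K\sigma$. In round $e$, the weight $p_v$ can decrease only if $\varepsilon'_e>K\sigma$. The stakes of this round do not depend on $S'_e$, so a decrease has conditional probability at most $2e^{-K^2}\le1/8$.

Put $f=m_v/(2p_v)\in[0,1/2]$. The conditional mean of the factor by which $1/p_v$ changes is at most

$$
\frac{7/8}{1+f}+\frac{1/8}{1-f}=\frac{1-3f/4}{1-f^2}.
$$

This is at most 1. It equals $5/6$ when $f=1/2$, which is exactly when $H_v$ gains an element. Hence $(6/5)^{|H_v|}/p_v$ is a supermartingale starting at 1. Since $p_v\le k$, the final value of $(6/5)^{|H_v|}$ has conditional mean at most $k$. By Jensen's inequality,

$$
E\big(|H_v|\,\big|\,(S_u)_{u\in P}\big)\le6\log k\qquad\text{on }\{\varepsilon_v\le K\sigma\}. \tag{2.8}
$$

*The allowances.* Enlarge $H_v\cup\{v\}$ by all its out-neighbours, and let $H_v^+$ consist of the resulting elements that are equal to or comparable with $v$. Put

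$$
r_v=2K\sigma+\max_{e\in H_v^+}D''(v,e).
$$

If $u<v$ do not clash, then $r_u+r_v\ge4K\sigma\ge D(u,v)$. If they clash, follow a chain of covers from $u$ to $v$. By (2.7), some edge of this chain has one end in $H_u\cup\{u\}$ and the other in $H_v\cup\{v\}$. The head of that edge belongs to both $H_u^+$ and $H_v^+$. Inequality (2.6) for $D''$ then gives $r_u+r_v\ge D(u,v)$. So the $r_v$ are allowances.

The set $H_v^+$ is independent of the $S''_e$. Its size is at most $k$, and at most $(1+\delta)(1+|H_v|)$. Lemma 1, (2.8) and Jensen's inequality give

$$
\sigma^{-2}E\max_{e\in H_v^+}(\varepsilon''_e)^2\le E\log(2|H_v^+|)
\le\log\{2(1+\delta)(1+6\log k)\}+2e^{-K^2}\log(2k).
$$

The last term equals $1/8$. Since $r_v\le2K\sigma+\varepsilon_v+\max_{H_v^+}\varepsilon''_e$, the result follows. ∎

## 3. Lower Bounds and the Minimax Risk

The lower bounds use only two distributions, and only the error at $x=1/2$. They rest on second moments of mixtures of likelihood ratios, as in Ingster and Suslina (2003).

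### 3.1. Two Test Distributions

For $0<\eta<1$, let $G^\pm$ have density $(1\pm\eta)/2$ on $|x|\le1/2$ and $(1\mp\eta)/2$ on $1/2<|x|\le1$. Then $G^+$ is more peaked than $G^-$, and $G^\pm(1/2)=3/4\pm\eta/4$. Their total variation distance is $\eta$. The likelihood ratio of either one to the other has second moment

$$
\kappa=\frac{1+3\eta^2}{1-\eta^2}
$$

under the latter.

When $F_v$ is one of these distributions, say that $v$ is *missed* unless $\widehat F_v(1/2)$ lies strictly on the same side of $3/4$ as $F_v(1/2)$. A miss is an error of at least $\eta/4$. If $t>0$ is fixed and $\eta$ is defined by $\kappa^n=e^t$, then as $n\to\infty$,

$$
\eta\to0,\qquad n(\eta/4)^2\to t/64. \tag{3.1}
$$

### 3.2. Two Densely Linked Antichains

**Lemma 4.** *Let $A$ and $B$ be nonempty antichains. Suppose that each element of $A$ is strictly below at least $d_0\ge1$ elements of $B$, and each element of $B$ is strictly above at least $d_0$ elements of $A$. Let all these populations have sample size $n$, with $\kappa^n\le1+d_0/4$.*

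*Let $Q_0$ assign $G^-$ to $A$ and $G^+$ to $B$, and let $Q_v$ switch the distribution of $v$ alone. Any other data are independent of these samples and have a fixed law. Then, for every ordered estimator, some $v\in A\cup B$ has $Q_v(v\text{ is missed})\ge1/4$.*

*Proof.* Put $\ell_v=dQ_v/dQ_0$. Under $Q_0$ these variables are independent, with mean 1 and variance $\kappa^n-1$. Let $\mathcal E$ be the set of pairs $a<b$ with $a\in A$ and $b\in B$. Define

$$
I=\{a\in A:\widehat F_a(1/2)>3/4\}\cup\{b\in B:\widehat F_b(1/2)<3/4\}.
$$

Because the estimator is ordered, no pair in $\mathcal E$ has both members in $I$. Let $\bar\ell_v$ be the average of $\ell_u$ over the neighbours $u$ of $v$ in the graph $\mathcal E$. Then

$$
\sum_v\deg(v)\,\ell_v\bar\ell_v\,1\{v\in I\}\le\sum_{(a,b)\in\mathcal E}\ell_a\ell_b. \tag{3.2}
$$

The variable $\bar\ell_v$ is independent of $\ell_v$, and

$$
E_0(1-\bar\ell_v)_+=\tfrac12E_0|1-\bar\ell_v|\le\tfrac12\sqrt{(\kappa^n-1)/d_0}\le\tfrac14 .
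$$

Taking expectations in (3.2) gives

$$
\sum_v\deg(v)\{Q_v(v\in I)-\tfrac14\}\le|\mathcal E|=\tfrac12\sum_v\deg(v).
$$

So $Q_v(v\in I)\le3/4$ for some $v$. Under $Q_v$, the event $v\notin I$ is a miss. ∎

### 3.3. The Minimax Risk for Arbitrary Sample Sizes

**Theorem 3.1.** *For every finite partial order with at least one comparable pair,*

$$
R^*(P)\asymp1+\log d+\log(1+\log w).
$$

*Proof.* The upper bound is Theorem 2.1.

For the lower bound, we give large samples to a subset of $P$ and one observation to every other population. Any assignment of $G^\pm$ that respects the order on the subset extends to $P$: use $G^+$ exactly at the elements that are $\ge$ some element of the subset assigned $G^+$. For every such extension, the law of the observations outside the subset is within $k\eta$ in total variation of one fixed law. Since $\eta\to0$, we may treat their law as fixed, with an error $o(1)$ in all probabilities.

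(i) Take antichains attaining $d$, each population with sample size $n$, and let $\kappa^n=1+d/4$. Lemma 4 and (3.1) give

$$
R^*(P)\ge\frac1{256}\log(1+d/4)\ge c(1+\log d). \tag{3.3}
$$

(ii) Put $t=\log(1+w/32)$. If $t\le e$, then $w$ is bounded by an absolute constant and (3.3) suffices. Assume $t>e$, and put $s=\frac12\log t$.

Suppose that an antichain $b_1,\dots,b_w$ lies above an element $a$. The opposite case follows by interchanging $G^+$ and $G^-$. Give each $b_i$ a sample of size $n$, and give $a$ a sample of size $m=\lfloor ns/t\rfloor$. Let $\kappa^n=e^t$, so that $\kappa^m\le e^s$ and $m(\eta/4)^2\to s/64$.

Let $Q_0$ assign $G^+$ to all these populations, and let $Q_i$ switch both $a$ and $b_i$ to $G^-$. These assignments respect the order. Write $dQ_i/dQ_0=\ell_a\ell_i$, where each factor depends on one sample, and put $\bar\ell=w^{-1}\sum_i\ell_i$. The inequalities of Chebyshev and Markov give

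$$
Q_0(\bar\ell<\tfrac12)\le\frac{4(e^t-1)}w=\frac18,\qquad
Q_0(\ell_a<e^{-s}/8)\le\frac{e^{-s}}8E_0\ell_a^{-1}=\frac{e^{-s}\kappa^m}8\le\frac18 .
$$

Let $T$ be the event $\widehat F_a(1/2)>3/4$. If $Q_0(T)<1/2$, then $a$ is missed under $Q_0$ with probability at least $1/2$. Otherwise,

$$
\frac1w\sum_iQ_i(T)=E_0(\ell_a\bar\ell\,1_T)\ge\frac14\cdot\frac{e^{-s}}{16}.
$$

On $T$, the order forces $\widehat F_{b_i}(1/2)>3/4$ for every $i$. So in this case some $b_i$ is missed under $Q_i$ with probability at least $e^{-s}/64$. Letting $n\to\infty$,

$$
R^*(P)\ge\min\Big\{\frac s{128},\ \frac{te^{-s}}{4096}\Big\}\ge c\log t .
$$

Together with (3.3), this proves the theorem. ∎

The trade-off in part (ii) resembles the constrained risk inequality of Brown and Low (1996). Here it operates between different populations: protecting the more precise ones forces an error on the less precise one.

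### 3.4. The Minimax Risk for Equal Sample Sizes

**Theorem 3.2.** (i) *Every finite graded order with a comparable pair satisfies (1.4).*

(ii) *There are graded orders with $\delta=2$ and arbitrarily large $k$ for which $R^=(P)\asymp\log\log k$.*

*Proof.* (i) The upper bounds are in Theorem 2.2. For the lower bound, take a subgraph of the cover graph with minimum degree $\delta$. Let $V$ be its vertex set and $V_i$ the vertices of rank $i$. It has at least $\delta|V|/2$ edges, and $\sum_i(|V_i|+|V_{i+1}|)=2|V|$. So for some $i$, the number of edges between $V_i$ and $V_{i+1}$ is positive and at least $\delta(|V_i|+|V_{i+1}|)/4$.

Successively delete the vertices of degree less than $\delta/4$ from this bipartite graph. What remains is a pair of antichains as in Lemma 4, with $d_0=\lceil\delta/4\rceil$.

Assign $G^-$ to all elements of $P$ of rank at most $i$, and $G^+$ to the rest. Switching any one element of rank $i$ or $i+1$ preserves (1.1). Lemma 4 therefore applies with equal sample sizes, and (3.1) gives $R^=(P)\ge\log(1+d_0/4)/256$.

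(ii) Given $m\ge2$, put $e^t=1+m/16$ and $M=\lceil16e^{t(m+1)}\rceil$. Take elements $a_i,x_{ij},b_j$ for $i\le m$ and $j\le M$, with covers $a_i<x_{ij}<b_j$. This order is graded and has $\delta=2$. Also $\log\log k\sim\log m$ as $m\to\infty$.

Let $\kappa^n=e^t$, and let $Q_0$ assign $G^-$ to the $a_i$ and $G^+$ to everything else. Consider two mixtures. The first switches one uniformly chosen $a_i$. The second switches one uniformly chosen $b_j$ together with $x_{1j},\dots,x_{mj}$. All these assignments respect the order.

The likelihood ratios of the two mixtures have $Q_0$-variances $(e^t-1)/m$ and $(e^{t(m+1)}-1)/M$. Both are at most $1/16$, so each mixture is within $1/8$ of $Q_0$ in total variation.

Let $T$ be the event $\max_i\widehat F_{a_i}(1/2)>3/4$. Off $T$, the chosen $a_i$ is missed under the first mixture. On $T$, the chosen $b_j$ is missed under the second, since $b_j$ lies above every $a_i$. One of these two events has $Q_0$-probability at least $1/2$, and hence probability at least $3/8$ under the corresponding mixture. By (3.1), $R^=(P)\ge3t/512\ge c\log\log k$ for large $m$. Theorem 2.2(iii) gives the reverse inequality. ∎

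### 3.5. Unknown Centres and Other Models

**Theorem 3.3.** *Theorems 2.1, 2.2, 3.1 and 3.2 hold, with other absolute constants, in each of the following models.*

(i) *The observations have distributions $F_v(\cdot-a_v)$ with unknown centres $a_v$, and the centred symmetric distributions $F_v$, which satisfy (1.1), are estimated.*

(ii) *The $F_v$ are arbitrary distribution functions with $F_u\le F_v$ on the whole line whenever $u\le v$, and the estimators must obey the same constraint.*

(iii) *The observations are $N(\mu_v,1)$ with $\mu_u\le\mu_v$ whenever $u\le v$, the estimators must obey the same constraint, and the loss is $n_v(\widehat\mu_v-\mu_v)^2$.*

*Proof.* (i) The lower bounds are inherited, so only (2.1) needs checking. Fix one population, and assume by translation that its distribution $F$ has centre zero. Following Schuster and Narvarte (1973), symmetrize the empirical distribution $\mathbb F$ about a point $\tau$ that minimizes the uniform distance from $\mathbb F$ to the result $H$. This distance takes finitely many values, so a minimizer exists.

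Comparison with $\tau=0$ gives $\|H-\mathbb F\|\le\|\mathbb F-F\|$. Hence $\beta=\|H-F\|\le2\|\mathbb F-F\|$. By the two symmetries,

$$
H(x+2\tau)-F(x)=F((-x)^-)-H((-x)^-).
$$

It follows that $|F(x+2\tau)-F(x)|\le2\beta$, and by monotonicity $|F(x+\tau)-F(x)|\le2\beta$. The centred estimator $S=H(\cdot+\tau)$ therefore satisfies $\|S-F\|\le6\|\mathbb F-F\|$. So (2.1) holds with $\sigma_v^2=72/n_v$.

(ii) Use $S_v=\mathbb F_v$, and let $x$ range over the whole line in Section 2. For the lower bounds, use the laws of $|X|$ under $G^\pm$, with threshold $1/2$ in place of $3/4$.

(iii) Use the sample means, which satisfy (2.1) with $\sigma_v^2=8/(3n_v)$, and read Section 2 with numbers in place of functions. By sufficiency and rescaling, the minimax risk for equal sample sizes does not depend on $n$, so we may assume $n\ge3$. For the lower bounds, take $G^\pm=N(\pm\eta,1)$ and threshold zero. Then $\kappa=e^{4\eta^2}$, the total variation distance is at most $\eta$, and (3.1) still holds. ∎

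## 4. Examples

The table gives the price up to absolute constant factors, for $3\le l\le m$ and $r\ge2$.

| Order | Worst sample sizes, $R^*$ | Equal sample sizes, $R^=$ |
|---|---|---|
| Total or umbrella order | $1$ | $1$ |
| One control below $m$ treatments | $\log\log m$ | $1$ |
| $l$ controls, each below all of $m$ treatments | $\log l+\log\log m$ | $\log l$ |
| $l\times m$ table with ordered rows and columns | $\log l$ | $1$ |
| $r$ ordered factors with two or three levels each | $r$ | $\log r$ |

All these orders are graded. In the first row, $w\le2$. In the next two rows, $w=m$ and $d=\delta$ is the number of controls, and Theorem 2.2(ii) applies.

For the $l\times m$ table, $w\le l$ and $\Delta\le4$. The antidiagonals of two consecutive diagonal blocks of side $\lfloor l/2\rfloor$ show that $d\ge\lfloor l/2\rfloor$.

In the last row, which includes the sib-pair example, $r\le\delta\le\Delta\le2r$ and $w\le3^r$. To bound $d$, use two levels of each factor and put $p=\lfloor r/2\rfloor$. Let $A$ consist of the cells that raise exactly $\lfloor p/2\rfloor$ of the first $p$ factors and no others. Let $B$ consist of those that raise all the first $p$ factors, exactly $\lfloor p/2\rfloor$ of the next $p$, and no others. Every cell of $A$ is below every cell of $B$, so $d\ge\binom p{\lfloor p/2\rfloor}$.

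The second row bears on the problem of Lee (1988). No modification of isotonic regression that respects the order keeps the risk ratio bounded for all populations, all sample sizes and all numbers of treatments.

The third row shows a limit to the consistency property established for two populations by Rojo and Batún-Cutz (2009). Take $l=m$, a common sample size $n$, and $\eta=1/2$ in Lemma 4. If $m\ge4(7/3)^n$, then for every ordered estimator there are an ordered family and a population whose error is at least $1/8$ with probability at least $1/4$. Thus a large sample from every population does not ensure accuracy uniformly in the number of populations.

## 5. Conclusions

The price of respecting a finite partial order, in the worst case over sample sizes, is of order $1+\log d+\log(1+\log w)$. Since $d\le w$, a family of orders has a bounded price exactly when $w$ is bounded on it. In particular, ordered estimators that are no worse than the unrestricted ones, for every population and all sample sizes, can exist only if $w$ is below an absolute constant.

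The constants obtained here are not sharp, and the results do not identify the orders for which such exact domination is possible. Nor do they determine $R(P,\mathbf n)$ for each individual vector of unequal sample sizes. For equal sample sizes, the lower bound in (1.4) is proved only for graded orders, and it remains open which orders require the additional term $\log\log k$.
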